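\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[left=2 cm,right=2 cm,top=2.5 cm,bottom=2.5 cm]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Product structure of optimal transportation plans for cost functions of finite tropical rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Kolesnikov and Lysenko showed that, for a non-degenerate minimum of $n$ affine functions and atomless marginals on the line, an optimal transportation plan is concentrated on at most $n$ products of intervals. We extend this theorem to all Borel costs of finite tropical rank $r$ on Polish spaces, with arbitrary marginals and without non-degeneracy assumptions. All solutions are concentrated on one countable union of products, on which the cost is almost everywhere a sum of functions of one variable, and some solution is a mixture of product measures. These products form at most $r$ blocks with disjoint projections. The bound $r$ is attained for every cost, so finiteness of the rank is also necessary. In the affine case the blocks are products of intervals, and $r$ can be at most $4$ while $n$ is arbitrarily large. For continuous costs we also describe the solutions for any number of marginals.
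\end{abstract}

\section{Introduction}

Let $X,Y$ be Polish spaces and let $c\colon X\times Y\to\mathbb{R}$ be a Borel function with
$$
|c(x,y)|\le w_1(x)+w_2(y)
$$
for some finite non-negative Borel functions $w_1,w_2$. By marginals we always mean Borel probability measures $\mu$ on $X$ and $\nu$ on $Y$ with $w_1\in L^1(\mu)$, $w_2\in L^1(\nu)$. A plan is an element of the set $\Pi(\mu,\nu)$ of probability measures on $X\times Y$ with projections $\mu$ and $\nu$. A solution is a plan attaining the infimum in the Monge--Kantorovich problem
\begin{equation}
\label{MK}
K(\mu,\nu)=\inf\Bigl\{\int c\,d\pi\colon \pi\in\Pi(\mu,\nu)\Bigr\}.
\end{equation}

For the quadratic cost on the line the solution lies on a monotone curve. Kolesnikov and Lysenko \cite{KL} found a quite different picture for the concave costs
\begin{equation}
\label{affine}
c=\min\{l_1,\ldots,l_n\},\qquad l_i=a_ix+b_iy+c_i,\qquad x,y\in\mathbb{R}.
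\end{equation}
They assume that the marginals are atomless, that every set $\{c=l_i\}$ has interior points, and that
\begin{equation}
\tag{A}
a_i\ne a_j,\quad b_i\ne b_j\quad\mbox{whenever } i\ne j.
\end{equation}
By their main theorem, every solution is concentrated on $k\le n$ products of intervals with disjoint projections, and $c$ is affine on each of these products.

Minima of \emph{separable} functions, that is, of functions $\varphi(x)+\psi(y)$, also arise in hedonic pricing and in matching for teams \cite{CMN,CE}. There a solution is glued from plans between each marginal and the set of indices. For a minimum of $n$ separable functions this gives, on general spaces, a solution that is a mixture of $n$ product measures. Like \cite{KL}, this approach starts from a representation of $c$ as a minimum and counts its terms.

We show that no such representation is needed and that $n$ is not the right parameter. The right one is the tropical rank $r$ of $c$: the largest size of an assignment problem with the cost $c$ that has a unique solution (see Develin, Santos and Sturmfels \cite{DSS}). If $r<\infty$, then all solutions to (\ref{MK}) are concentrated on countably many products, on which $c$ is separable almost everywhere, and these products form at most $r$ blocks (Theorem \ref{main}). For continuous $c$ this describes the set of solutions completely. Conversely, for every cost the supremum of the number of blocks over all marginals equals its rank (Theorem \ref{converse}).

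A minimum of $n$ separable functions has $r\le n$, but there are costs of rank $2$ that are not finite minima of separable functions. For the costs (\ref{affine}) we obtain the theorem of \cite{KL} with the exact bound $r$ in place of $n$ (Theorem \ref{affine-theorem}), and Example \ref{four} shows that the gain can be arbitrarily large. We end with the multi-marginal problem, which is treated in \cite{KL} when the number of affine functions equals the number of marginals.

Two ingredients have close predecessors. For finite $X$ and $Y$, the relation between the rank and the number of blocks is essentially contained in the proof of \cite[Theorem 4.2]{DSS}. Lemma \ref{stable} is a special case of the stable regularity lemma of Malliaris and Shelah \cite{MS}, in the measure-theoretic form given by Chernikov and Towsner \cite{CT}. That lemma describes a set only up to $\mu\otimes\nu$-null sets, and optimal plans are typically concentrated on such null sets. Our main step is therefore to prove that a finite rank forces the existence of absolutely continuous solutions, with a sharp bound on the density (Lemmas \ref{smooth} and \ref{envelope}).

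\section{Results}

\begin{definition}
A tuple $(x_1,y_1),\ldots,(x_s,y_s)$ is \emph{non-singular} if
$$
\sum_{i=1}^s c(x_i,y_i)<\sum_{i=1}^s c(x_i,y_{\sigma(i)})
$$
for every permutation $\sigma\ne\mathrm{id}$. The \emph{(tropical) rank} $\rk c$ is the supremum of the lengths of non-singular tuples. The rank of a matrix is defined in the same way.
\end{definition}

In a non-singular tuple the points $x_i$ are distinct, the points $y_i$ are distinct, and every subtuple is non-singular. Every matrix $(c(x_i,y_j))$ has rank at most $\rk c$.

\begin{example}
\label{minsep}
If $c=\min_{i\le n}(\varphi_i(x)+\psi_i(y))$, then $\rk c\le n$. Indeed, if the minimum is attained at the same index for $(x,y)$ and $(x',y')$, then
$c(x,y')+c(x',y)\le c(x,y)+c(x',y')$. So a non-singular tuple cannot contain two such pairs.
\end{example}

\begin{example}
\label{ultra}
If $d$ is an ultrametric on $X=Y$, then $\rk(-d)\le2$. We use the lifting argument of \cite[Proposition 4.1]{DSS}. Take $s\ge3$ pairs $(x_i,y_i)$. For each positive distance $\delta$ between these $2s$ points, number the classes of the equivalence relation $d<\delta$, and let $e_\delta(z)$ be the number of the class of $z$. Put $F_z(t)=\sum_\delta e_\delta(z)t^\delta$. As $t\to\infty$, the entry $1+F_{x_i}(t)-F_{y_j}(t)$ is asymptotic to a non-zero multiple of $t^{d(x_i,y_j)}$. If the tuple were non-singular, the diagonal term would dominate the determinant of this matrix. But the determinant vanishes, since the usual rank of the matrix is at most $2$.
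\end{example}

We use two known results.

\smallskip
\noindent{\bf Duality} (Kellerer \cite[Theorems 2.14 and 2.21]{K}; see also \cite{BS}). There are integrable Borel functions $u,v$ with values in $[-\infty,\infty)$ such that $u(x)+v(y)\le c(x,y)$ everywhere and $\int u\,d\mu+\int v\,d\nu=K(\mu,\nu)$. The same holds for any finite number of marginals.

Thus a plan is a solution precisely when it is concentrated on the \emph{contact set}
$$
\Gamma=\{(x,y)\colon u(x)+v(y)=c(x,y)\}.
$$
If all $(x_i,y_i)$ belong to $\Gamma$ and $\sigma$ is a permutation, then
\begin{equation}
\label{cm}
\sum_i c(x_i,y_i)\le\sum_i c(x_i,y_{\sigma(i)}),\quad
\mbox{with equality only if all } (x_i,y_{\sigma(i)})\in\Gamma.
\end{equation}

\noindent{\bf Entropy minimization} (\cite{Cs,RT}; see also \cite[Section 4]{N}). Put $H(\pi)=\int\rho\log\rho\,d(\mu\otimes\nu)\ge0$ if a plan $\pi$ has density $\rho$ with respect to $\mu\otimes\nu$, and $H(\pi)=\infty$ if it has none. For every $\varepsilon>0$ the functional $\int c\,d\pi+\varepsilon H(\pi)$ has a unique minimizer $\pi_\varepsilon$ in $\Pi(\mu,\nu)$, and its density is
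\begin{equation}
\label{gibbs}
\rho_\varepsilon(x,y)=\kappa(x)\lambda(y)e^{-c(x,y)/\varepsilon}
\end{equation}
with finite positive Borel functions $\kappa,\lambda$. (One passes to the usual case $c\ge0$ by adding $w_1+w_2$.)

\smallskip
Densities are taken with respect to the product of the marginals. We begin with an estimate for matrices of the form (\ref{gibbs}). Its proof uses the well-known coupling of several distributions by common exponential clocks (see, e.g., \cite{AS}).

\begin{lemma}
\label{race}
Let $(C_{ij})$ be a finite real matrix of tropical rank at most $r$, let $\varepsilon>0$, $\lambda_j>0$, and
$$
P_{ij}=\frac{\lambda_je^{-C_{ij}/\varepsilon}}{\sum_l\lambda_le^{-C_{il}/\varepsilon}}.
$$
Then $\sum_j\max_iP_{ij}\le r$.
\end{lemma}
\begin{proof}
Let $\tau_j$ be independent exponential random variables with rates $\lambda_j$. For fixed $i$, the variables $\tau_je^{C_{ij}/\varepsilon}$ are independent and exponential with rates $\lambda_je^{-C_{ij}/\varepsilon}$. Hence almost surely the function $j\mapsto C_{ij}+\varepsilon\log\tau_j$ has a unique minimum point $j(i)$, and $\mathbb{P}(j(i)=j)=P_{ij}$.

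Let $S$ be the random set of all values $j(i)$. For each $j\in S$ choose a row $i_j$ with $j(i_j)=j$. For any permutation $\sigma\ne\mathrm{id}$ of $S$ we have
$$
\sum_{j\in S}\bigl(C_{i_jj}+\varepsilon\log\tau_j\bigr)<\sum_{j\in S}\bigl(C_{i_j\sigma(j)}+\varepsilon\log\tau_{\sigma(j)}\bigr).
$$
The logarithms cancel, so the pairs $(i_j,j)$ form a non-singular tuple and $|S|\le r$. Therefore
$\sum_j\max_iP_{ij}\le\sum_j\mathbb{P}(j\in S)=\mathbb{E}|S|\le r$.
\end{proof}

Since $c$ need not be lower semicontinuous, even the existence of a solution is a part of the next statement.

\begin{lemma}
\label{smooth}
If $\rk c\le r$, then (\ref{MK}) has a solution with a density $\rho$ such that $\int\rho^2\,d(\mu\otimes\nu)\le r$.
\end{lemma}
\begin{proof}
Let $\mathcal{D}$ be the set of functions $\rho\ge0$ with $\int\rho^2\,d(\mu\otimes\nu)\le r$ such that the projections of $\rho\cdot\mu\otimes\nu$ do not exceed $\mu$ and $\nu$. It is weakly compact in $L^2(\mu\otimes\nu)$, and so is its subset of densities of plans. Truncating $c$ at the levels $\pm2L$ changes $\int c\rho\,d(\mu\otimes\nu)$ by at most
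$$
\int(w_1-L)_+\,d\mu+\int(w_2-L)_+\,d\nu
$$
for all $\rho\in\mathcal{D}$. Hence the cost is weakly continuous on $\mathcal{D}$. It is therefore enough to find, for each plan $\gamma$, a plan with density in $\mathcal{D}$ and cost at most $\int c\,d\gamma$.

Let $(\xi_i,\eta_i)$, $1\le i\le N$, be independent pairs with law $\gamma$, and put $C_{ij}=c(\xi_i,\eta_j)$. Let $P$ minimize
$$
\sum_{i,j}C_{ij}P_{ij}+\frac1N\sum_{i,j}P_{ij}\log P_{ij}
$$
over doubly stochastic matrices. The minimizer is unique, hence continuous in $C$. By (\ref{gibbs}) for the uniform measures on $\{1,\ldots,N\}$, it has the form required in Lemma \ref{race}. That lemma and a comparison with the identity matrix give
$$
\sum_iP_{ii}\le r,\qquad \sum_{i,j}P_{ij}^2\le\sum_j\max_iP_{ij}\le r,\qquad
\sum_{i,j}C_{ij}P_{ij}\le\sum_iC_{ii}+\log N.
$$
Define two measures on $X\times Y$ by
$$
\gamma_N=\frac1N\,\mathbb{E}\sum_{i\ne j}P_{ij}\delta_{(\xi_i,\eta_j)},\qquad
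\theta_N=\frac1N\,\mathbb{E}\sum_iP_{ii}\delta_{(\xi_i,\eta_i)}.
$$
Their sum is a plan of cost at most $\int c\,d\gamma+N^{-1}\log N$. We have $\theta_N\le\gamma$ and $\theta_N(X\times Y)\le r/N$, so $\int|c|\,d\theta_N\to0$.

For $i\ne j$ the pair $(\xi_i,\eta_j)$ has law $\mu\otimes\nu$. By the Cauchy--Schwarz inequality, for every bounded Borel function $F$,
$$
\Bigl|\int F\,d\gamma_N\Bigr|\le\frac1N\Bigl(\mathbb{E}\sum_{i\ne j}P_{ij}^2\Bigr)^{1/2}
\Bigl(\mathbb{E}\sum_{i\ne j}F(\xi_i,\eta_j)^2\Bigr)^{1/2}\le\sqrt r\,\|F\|_{L^2(\mu\otimes\nu)}.
$$
Thus $\gamma_N$ has a density in $\mathcal{D}$. A weak limit point of these densities has integral $1$, so it defines a plan, and the cost of this plan is at most $\int c\,d\gamma$.
\end{proof}

\begin{lemma}
\label{envelope}
If $\rk c\le r$, then there is a solution $\pi^0$ with a density $\rho$ such that
\begin{itemize}
\item[1)] $\rho(x,y)\le\min(f(x),g(y))$ almost everywhere, where $\int f\,d\mu\le r$ and $\int g\,d\nu\le r$;
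\item[2)] if $\gamma(A\times B)>0$ for some solution $\gamma$ and Borel sets $A,B$, then $\pi^0(A\times B)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
We first prove the bound 1) for the density (\ref{gibbs}). The set $X_0$ of points $x$ with $\int\rho_\varepsilon(x,y)\,\nu(dy)=1$ has full measure. Take $x_1,\ldots,x_s\in X_0$ and independent points $\eta_1,\eta_2,\ldots$ with law $\nu$. Lemma \ref{race} with $C_{ij}=c(x_i,\eta_j)$ and $\lambda_j=\lambda(\eta_j)$ yields
$$
\frac1N\sum_{j=1}^N\max_i\rho_\varepsilon(x_i,\eta_j)\le r\max_i\frac1N\sum_{j=1}^N\rho_\varepsilon(x_i,\eta_j).
$$
By the law of large numbers, $\int\max_i\rho_\varepsilon(x_i,y)\,\nu(dy)\le r$. Choose increasing finite subsets of $X_0$ along which these integrals tend to their supremum over all finite subsets, and let $g_\varepsilon$ be the limit of the corresponding maxima. Then $\int g_\varepsilon\,d\nu\le r$, and $\rho_\varepsilon(x,\cdot)\le g_\varepsilon$ $\nu$-a.e.\ for each $x\in X_0$. A function $f_\varepsilon$ is obtained symmetrically. Also $\rho_\varepsilon\in\mathcal{D}$, since $\int\rho_\varepsilon^2\,d(\mu\otimes\nu)\le\int g_\varepsilon\,d\pi_\varepsilon\le r$.

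Let $h$ be the infimum of $H$ over all solutions. It is finite by Lemma \ref{smooth}. From
$$
\int c\,d\pi_\varepsilon+\varepsilon H(\pi_\varepsilon)\le K(\mu,\nu)+\varepsilon h
$$
we get $H(\pi_\varepsilon)\le h$ and $\int c\,d\pi_\varepsilon\to K(\mu,\nu)$ as $\varepsilon\to0$. So along some sequence $\varepsilon\to0$ the functions $\rho_\varepsilon$ converge weakly to the density $\rho$ of a solution $\pi^0$. By Mazur's lemma, some convex combinations of them converge to $\rho$ almost everywhere. Let $f$ and $g$ be the lower limits of the same combinations of $f_\varepsilon$ and $g_\varepsilon$. Fatou's lemma gives 1). It also gives $H(\pi^0)=h$, since $t\log t$ is convex and bounded below.

Following \cite{Cs}, we note that every solution $\gamma$ with $H(\gamma)<\infty$ satisfies $\gamma\ll\pi^0$. Indeed, for $0<t<1$, convexity on $\{\rho>0\}$ and a direct computation on $\{\rho=0\}$ give
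$$
h\le H\bigl((1-t)\pi^0+t\gamma\bigr)\le(1-t)h+tH(\gamma)+\gamma(\rho=0)\,t\log t.
$$
Dividing by $t$ and letting $t\to0$, we obtain $\gamma(\rho=0)=0$.

Now let $\gamma$ be any solution with $\gamma(A\times B)>0$. Split it into its restrictions to $A\times B$ and to the complement. A non-zero part has some mass $t$ and projections $h_1\mu$, $h_2\nu$ with $0\le h_1,h_2\le1$. Let $\hat\rho$ be the density given by Lemma \ref{smooth} for the marginals $h_1\mu/t$, $h_2\nu/t$, and replace this part by
$$
t^{-1}\hat\rho(x,y)h_1(x)h_2(y)\cdot\mu\otimes\nu.
$$
The projections are preserved, the cost does not increase, and the new density belongs to $L^2(\mu\otimes\nu)$. The first part is still concentrated on $A\times B$. So the sum of the new parts is a solution of finite entropy that charges $A\times B$. This proves 2).
\end{proof}

The next lemma is a case of stable regularity \cite{MS,CT}. We include a short proof.

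\begin{lemma}
\label{stable}
Let $\Gamma\subset X\times Y$ be a Borel set that contains no $r+1$ pairs $(x_i,y_i)$ with $(x_i,y_j)\notin\Gamma$ for all $j<i$. Then there are at most countably many disjoint Borel sets $X_\alpha$ of positive measure, covering $\mu$-almost all of $X$, such that on each $X_\alpha\times Y$ the indicator of $\Gamma$ coincides $\mu\otimes\nu$-a.e.\ with a function of $y$.
\end{lemma}
\begin{proof}
Denote the sections of $\Gamma$ by $\Gamma_x\subset Y$ and $\Gamma^y\subset X$. The union of any family of sections $\Gamma^y$ is the union of at most $r$ of its members. Otherwise we could successively choose $r+1$ members $\Gamma^{y_i}$ and points $x_i\in\Gamma^{y_i}\setminus\bigcup_{j<i}\Gamma^{y_j}$.

Let $D\subset Y$ be countable and put $W(x)=\bigcup\{\Gamma^y\colon y\in D\setminus\Gamma_x\}$. By the above, $W(x)$ takes at most countably many values. Since $x\notin W(x)$, a point $y\in D$ lies outside $\Gamma_x$ if and only if $\Gamma^y\subset W(x)$. Hence there are at most countably many traces $\Gamma_x\cap D$, and they divide $X$ into Borel classes.

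An independent sequence with law $\nu$ almost surely meets any given set of positive measure. By Fubini's theorem, we can therefore choose $D$ so that, for $\mu\otimes\mu$-almost all $(x,x')$, the equality $\Gamma_x\cap D=\Gamma_{x'}\cap D$ implies $\nu(\Gamma_x\triangle\Gamma_{x'})=0$. Let $X_\alpha$ be the classes of positive measure. Each of them contains a point $x_\alpha$ such that $\nu(\Gamma_x\triangle\Gamma_{x_\alpha})=0$ for almost all $x\in X_\alpha$.
\end{proof}

We adapt the notion of a partition from \cite{KL} to general spaces.

\begin{definition}
A \emph{$(\mu,\nu)$-partition of order $k$} consists of disjoint Borel sets $I_1,\ldots,I_k\subset X$ and disjoint Borel sets $J_1,\ldots,J_k\subset Y$ with
$$
\mu(I_i)=\nu(J_i)>0,\qquad\sum_i\mu(I_i)=1.
$$
The products $I_i\times J_i$ are its \emph{blocks}. It \emph{carries} a plan if the plan is concentrated on the union of the blocks.
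\end{definition}

We can now prove the main result. We write $\mu_A=\mu|_A/\mu(A)$ and $\nu_B=\nu|_B/\nu(B)$.

\begin{theorem}
\label{main}
Let $c$ be a Borel cost of finite rank $r$. For any marginals $\mu,\nu$ there exist at most countable families $\{X_\alpha\}$, $\{Y_\beta\}$ of disjoint Borel sets of positive measure and a solution of the form
$$
\pi^*=\sum_{\alpha,\beta}p_{\alpha\beta}\,\mu_{X_\alpha}\otimes\nu_{Y_\beta},\qquad p_{\alpha\beta}\ge0,
$$
with the following properties, where $R=\bigcup_{p_{\alpha\beta}>0}X_\alpha\times Y_\beta$.
\begin{itemize}
\item[1)] Every solution is concentrated on $R$, and $c(x,y)=u(x)+v(y)$ $\mu\otimes\nu$-a.e.\ on $R$.
\item[2)] If $c$ is continuous, then $c(x,y)=u(x)+v(y)$ everywhere on $R$, and a plan is a solution if and only if it is concentrated on $R$.
\item[3)] The weights satisfy
$$
\sum_\beta\sup_\alpha\frac{p_{\alpha\beta}}{\mu(X_\alpha)}\le r,\qquad
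\sum_\alpha\sup_\beta\frac{p_{\alpha\beta}}{\nu(Y_\beta)}\le r.
$$
\item[4)] The sets $X_\alpha$, $Y_\beta$ can be grouped into a $(\mu,\nu)$-partition $\{I_i,J_i\}$ of order $k\le r$ that carries all solutions. Up to null sets, it refines every other partition that carries all solutions. If $k=r$, then
$$
R=\bigcup_{i=1}^kI_i\times J_i,\qquad\pi^*=\sum_{i=1}^k\mu(I_i)\,\mu_{I_i}\otimes\nu_{J_i}.
$$
\end{itemize}
\end{theorem}
\begin{proof}
The contact set $\Gamma$ satisfies the assumption of Lemma \ref{stable}. Indeed, every permutation $\sigma\ne\mathrm{id}$ has $\sigma(i)<i$ for some $i$, so by (\ref{cm}) a forbidden tuple would be non-singular. The same is true with $X$ and $Y$ interchanged. We obtain families $\{X_\alpha\}$, $\{Y_\beta\}$ such that on $X_\alpha\times Y_\beta$ the indicator of $\Gamma$ coincides a.e.\ both with a function of $x$ and with a function of $y$. Hence it is a.e.\ constant there.

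Put $p_{\alpha\beta}=\pi^0(X_\alpha\times Y_\beta)$, where $\pi^0$ is given by Lemma \ref{envelope}. Then $\pi^*$ is a plan. The measure $\pi^0$ has a density and is concentrated on $\Gamma$. So if $p_{\alpha\beta}>0$, then $\Gamma$ has positive, and therefore full, measure in $X_\alpha\times Y_\beta$. It follows that $\pi^*$ is a solution and that $c=u+v$ a.e.\ on $R$. By Lemma \ref{envelope}, no solution charges a product with $p_{\alpha\beta}=0$. This proves 1).

Let $c$ be continuous. Removing null sets, we may assume that $X_\alpha\subset\supp\mu_{X_\alpha}$ and $Y_\beta\subset\supp\nu_{Y_\beta}$. If $p_{\alpha\beta}>0$, the identity
$$
c(x,y)+c(x',y')=c(x,y')+c(x',y)
$$
holds for almost all $x,x'\in X_\alpha$, $y,y'\in Y_\beta$, and by continuity for all of them. Thus $c=\varphi(x)+\psi(y)$ on $X_\alpha\times Y_\beta$. Since $\varphi(x)-u(x)=v(y)-\psi(y)$ a.e., both sides equal the same constant outside null subsets of $X_\alpha$ and $Y_\beta$. After these countably many null sets are removed, $R\subset\Gamma$. This proves 2).

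Assertion 3) follows from the inequalities
$$
p_{\alpha\beta}\le\mu(X_\alpha)\int_{Y_\beta}g\,d\nu,\qquad
p_{\alpha\beta}\le\nu(Y_\beta)\int_{X_\alpha}f\,d\mu.
$$

Consider the bipartite graph in which $\alpha$ and $\beta$ are joined when $p_{\alpha\beta}>0$. It has no isolated vertices. For a connected component $G_i$, let $I_i$ and $J_i$ be the unions of the corresponding sets $X_\alpha$ and $Y_\beta$. Then $R\subset\bigcup_iI_i\times J_i$ and $\mu(I_i)=\nu(J_i)$. Put $q_\beta=\sup_\alpha p_{\alpha\beta}/\mu(X_\alpha)$. For every $\alpha\in G_i$,
\begin{equation}
\label{comp}
\sum_{\beta\in G_i}q_\beta\ge\sum_{\beta\in G_i}\frac{p_{\alpha\beta}}{\mu(X_\alpha)}=1.
\end{equation}
By 3), there are $k\le r$ components. If $k=r$, then (\ref{comp}) is always an equality, so $p_{\alpha\beta}=\mu(X_\alpha)q_\beta$ for all $\alpha,\beta\in G_i$. Summation over $\alpha$ gives $q_\beta=\nu(Y_\beta)/\mu(I_i)$, which yields the stated form of $R$ and $\pi^*$.

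Finally, let $A\times B$ be a block of a partition that carries $\pi^*$. Then $\mathbf{1}_A(x)=\mathbf{1}_B(y)$ $\pi^*$-a.e. Hence, whenever $p_{\alpha\beta}>0$, the functions $\mathbf{1}_A$ on $X_\alpha$ and $\mathbf{1}_B$ on $Y_\beta$ are a.e.\ equal to the same constant. By connectedness, this also holds on $I_i$ and $J_i$. So $\{I_i,J_i\}$ refines the given partition.
\end{proof}

\begin{remark}
If $\rk c<\infty$ and $\mu$ is atomless, then there is an optimal transportation mapping. To see this, split each $X_\alpha$ into Borel sets $X_{\alpha\beta}$ of measures $p_{\alpha\beta}>0$. Take Borel maps $\Phi\colon X_{\alpha\beta}\to\mathbb{R}/\mathbb{Z}$ and $\Psi\colon\mathbb{R}/\mathbb{Z}\to Y$ that send $\mu_{X_{\alpha\beta}}$ to Lebesgue measure and Lebesgue measure to $\nu_{Y_\beta}$. Each map $T_t(x)=\Psi(\Phi(x)+t)$ sends $\mu_{X_{\alpha\beta}}$ to $\nu_{Y_\beta}$. The average over $t$ of the corresponding plans is $\mu_{X_{\alpha\beta}}\otimes\nu_{Y_\beta}$, which is concentrated on $\Gamma$. Hence for some $t$ we have $(x,T_t(x))\in\Gamma$ for almost all $x\in X_{\alpha\beta}$. Together these maps form an optimal one.
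\end{remark}

\begin{example}
Finitely many products do not suffice in Theorem \ref{main}. Let $X=Y=\mathbb{N}$ and $c=\mathbf{1}_{\{x=y\}}$. By Example \ref{ultra} for the discrete metric, $\rk c\le2$. A probability measure whose atoms are exactly the off-diagonal points is a solution for its own marginals. Suppose that it is concentrated on finitely many products on each of which $c$ is separable. We argue as in \cite[Proposition 2.2]{DSS}. None of the products contains two off-diagonal points $(x,z)$ and $(z,y)$, because $c(z,z)+c(x,y)>0=c(x,z)+c(z,y)$. Let $O(x)$ be the set of products that contain an off-diagonal point with first coordinate $x$. If $x\ne z$, a product containing $(x,z)$ belongs to $O(x)\setminus O(z)$. So the sets $O(x)$, $x\in\mathbb{N}$, are all distinct, which is impossible.

In particular, $c$ is not a finite minimum of separable functions: their zero sets would be such products.
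\end{example}

The bound in Theorem \ref{main} is exact for each individual cost.

\begin{theorem}
\label{converse}
Let $c$ be a Borel cost of finite or infinite rank and let $s\le\rk c$ be a positive integer. Then there are marginals for which solutions exist and are all carried by one $(\mu,\nu)$-partition of order $s$. If $c$ is continuous and $X,Y$ have no isolated points, the marginals can be chosen atomless and compactly supported.

Consequently, $\rk c$ is the supremum of the orders of partitions carrying all solutions, taken over all marginals for which (\ref{MK}) has a solution.
\end{theorem}
\begin{proof}
Take a non-singular tuple $(x_i,y_i)$, $i\le s$, and let $\mu,\nu$ be uniform on $\{x_i\}$ and $\{y_i\}$. By Birkhoff's theorem on doubly stochastic matrices, the only solution is $s^{-1}\sum_i\delta_{(x_i,y_i)}$.

In the continuous case choose disjoint neighbourhoods $U_i$ of $x_i$ and disjoint neighbourhoods $V_i$ of $y_i$ such that every tuple $(x_i',y_i')\in U_i\times V_i$ is non-singular. Each $U_i$ contains a Cantor set. So there is an atomless measure of mass $1/s$ on a compact subset of $U_i$ on which $w_1$ is bounded. Let $\mu$ be the sum of these measures, and define $\nu$ similarly. Solutions exist by compactness. For a solution $\pi$, the matrix $(s\,\pi(U_i\times V_j))$ is doubly stochastic. If it is not the identity, Birkhoff's theorem gives $\sigma\ne\mathrm{id}$ such that each $U_i\times V_{\sigma(i)}$ contains a point $(x_i',y'_{\sigma(i)})\in\Gamma$. By (\ref{cm}), $\sum_ic(x_i',y'_{\sigma(i)})\le\sum_ic(x_i',y_i')$, a contradiction. Hence $\{U_i,V_i\}$ carries all solutions.

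The last assertion now follows from part 4) of Theorem \ref{main}.
\end{proof}

We return to minima of affine functions, for which we take $w_1,w_2$ of linear growth. The intervals are found by the no-crossing argument, as in \cite{KL}. Their number is determined by the two preceding theorems.

\begin{theorem}
\label{affine-theorem}
Let $c$ be given by (\ref{affine}) and satisfy {\rm(A)}. For any atomless $\mu,\nu$ with finite first moments there is a $(\mu,\nu)$-partition into intervals, of order
$$
k\le\rk c\le n,
$$
such that, after renumbering, $c=l_i$ on $I_i\times J_i$, and the solutions are exactly the plans carried by this partition. A partition with the latter property is unique up to null sets and numbering. For some atomless compactly supported marginals, $k=\rk c$.
\end{theorem}
\begin{proof}
Put $\Gamma_i=\Gamma\cap\{c=l_i\}$. For $(x,y)\in\Gamma_i$ and $(x',y')\in\Gamma_j$, (\ref{cm}) gives
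\begin{equation}
\label{cross}
l_i(x,y)+l_j(x',y')\le c(x',y)+c(x,y')\le l_i(x',y)+l_j(x,y').
\end{equation}
If $i=j$, the outer terms are equal, so $(x',y)\in\Gamma_i$. Thus $\Gamma_i$ is a product. Let $I_i,J_i$ be the interiors of the convex hulls of its projections. Since $\{c=l_i\}$ is convex, $c=l_i$ on $I_i\times J_i$. If $i\ne j$, then (\ref{cross}) gives $(a_i-a_j)(x-x')\le0$, so $I_i\cap I_j=\emptyset$ by (A). Symmetrically, $J_i\cap J_j=\emptyset$.

The marginals are atomless, so every solution is concentrated on $\bigcup_iI_i\times J_i$. In particular, $\mu(I_i)=\nu(J_i)$. Discarding the intervals of measure zero, we obtain a partition that carries all solutions. All plans carried by it have the same cost
$$
\sum_i\Bigl(a_i\int_{I_i}x\,d\mu+b_i\int_{J_i}y\,d\nu+c_i\mu(I_i)\Bigr),
$$
so all of them are solutions.

If the solutions are exactly the plans carried by a partition $\{I_i,J_i\}$, then $\sum_i\mu(I_i)\,\mu_{I_i}\otimes\nu_{J_i}$ is a solution, and no strictly finer partition carries it. Such a partition therefore coincides with that of Theorem \ref{main}. This gives uniqueness and $k\le\rk c$. The remaining claims follow from Example \ref{minsep} and Theorem \ref{converse}.
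\end{proof}

\begin{remark}
Our intervals cover the line up to null sets. The partition in \cite{KL} has to be understood in the same way, since $\supp\mu\times\supp\nu$ may lie inside one bounded set $\{c=l_i\}$.
\end{remark}

\begin{example}
\label{four}
Let $n\ge3$, $M=5n^2$, and let $c$ be the minimum of the $n$ functions
$$
l_\pm=\pm M(x-y),\qquad l_t=t^2-2t(x+y),\quad t=1,\ldots,n-2.
$$
Condition (A) holds. The function $l_t$ is the only minimal one at $(t/2,t/2)$, and $l_\pm$ is the only minimal one at $(\mp1,\pm1)$. So the theorem of \cite{KL} applies and gives $k\le n$. We claim that $\rk c\le4$, so that in fact $k\le4$ for all marginals.

Assign to each pair of a non-singular tuple a function that is minimal there. By Example \ref{minsep}, these functions are distinct. Suppose that $l_t$ is assigned to $(x,y)$ and $l_{t'}$ to $(x',y')$, where $t'\ge t+2$. Put $z=x+y$, $z'=x'+y'$. Comparison with $l_{t+1}$ and $l_{t'-1}$ gives $z\le t+\frac12$ and $z'\ge t'-\frac12$. Hence $z\le n$ and $\Delta=z'-z\ge1$, and
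$$
c(x,y)+c(x',y')\ge-2n^2-2n(n+\Delta)>-M\Delta=l_+(x,y')+l_-(x',y)\ge c(x,y')+c(x',y).
$$
This contradicts non-singularity. So at most two of the functions $l_t$ occur, besides $l_+$ and $l_-$.
\end{example}

We conclude with $m\ge2$ marginals $\mu^j$ on Polish spaces $X^j$. As before, we assume that $|c|\le\sum_jw_j(x_j)$ with finite non-negative Borel functions $w_j\in L^1(\mu^j)$.

\begin{definition}
Let $r_j$ be the rank of $c$ regarded as a function of the two variables $x_j$ and $(x_l)_{l\ne j}$. A partition of order $k$ consists of blocks $I_i^1\times\cdots\times I_i^m$, $i\le k$, such that $I_1^j,\ldots,I_k^j$ are disjoint Borel sets of total measure $1$ for each $j$, and $\mu^j(I_i^j)$ is positive and independent of $j$.
\end{definition}

For a minimum of $n$ affine functions, Example \ref{minsep} gives $r_j\le n$, whatever $m$ is.

\begin{theorem}
Let $c$ be continuous and let $r_1,\ldots,r_m$ be finite.
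\begin{itemize}
\item[1)] There is an at most countable union $R$ of disjoint products $Q=Q^1\times\cdots\times Q^m$ such that $c$ is a sum of functions of one variable on $R$, and the solutions are exactly the plans concentrated on $R$. Some solution is a mixture of the measures $\mu^1_{Q^1}\otimes\cdots\otimes\mu^m_{Q^m}$.
\item[2)] Every partition that carries all solutions has order at most $\min_jr_j$.
\item[3)] Let $\mu^j$ be atomless measures on $\mathbb{R}$, and let $c$ be a minimum of finitely many affine functions whose coefficients of $x_j$ are pairwise distinct for each $j$. Then the solutions are exactly the plans carried by one partition into intervals, of order at most $\min_jr_j$, and $c$ is affine on each of its blocks.
\end{itemize}
\end{theorem}
\begin{proof}
Solutions exist, since the set of plans is weakly compact and, by truncation, the cost is continuous on it. Let $\Gamma=\{\sum_ju_j(x_j)=c\}$ be the contact set. For a plan $\gamma$, let $\gamma_{-j}$ be its projection to the variables other than $x_j$.

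Lemma \ref{smooth}, applied to $\mu^j$ and $\gamma_{-j}$, replaces $\gamma$ by a plan of no greater cost that is absolutely continuous with respect to $\mu^j\otimes\gamma_{-j}$. Do this successively for $j=1,\ldots,m-1$. By induction, after step $j$ the plan is absolutely continuous with respect to the product of $\mu^1,\ldots,\mu^j$ and the projection of $\gamma$ to the last $m-j$ variables. Hence, for any marginals, some solution has a density with respect to their product.

For each $j$, apply Lemma \ref{stable} to $\Gamma$ with the measures $\mu^j$ and $\bigotimes_{l\ne j}\mu^l$. We obtain families $\{X^j_\alpha\}$. On each product $Q=X^1_{\alpha_1}\times\cdots\times X^m_{\alpha_m}$ the indicator of $\Gamma$ is a.e.\ independent of every variable, hence a.e.\ constant. Let $R$ be the union of those $Q$ that are charged by some solution.

Suppose that a solution $\gamma$ charges $Q$. Take a solution with a density for the marginals of $\gamma|_Q/\gamma(Q)$. Its cost does not exceed that of $\gamma|_Q/\gamma(Q)$, so it is concentrated on $\Gamma\cap Q$. Therefore $\Gamma$ has full measure in $Q$. As in Theorem \ref{main}, we may assume that each $X^j_\alpha$ lies in the support of the restriction of $\mu^j$ to it. By continuity, $c(z)+c(z')$ is then unchanged when two points $z,z'\in Q$ exchange one coordinate. So $c=\sum_j\varphi_j(x_j)$ on $Q$. The functions $\varphi_j-u_j$ are a.e.\ equal to constants with sum zero, and after removing countably many null sets from the spaces $X^j$ we have $R\subset\Gamma$. Replacing the restriction of a solution to each $Q$ by the multiple of $\bigotimes_j\mu^j_{Q^j}$ of the same mass gives a plan concentrated on $R$. This proves 1).

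Fix a solution $\gamma$. Every solution to the two-marginal problem for $\mu^j$ and $\gamma_{-j}$ also solves the $m$-marginal problem. So a partition that carries all solutions induces a $(\mu^j,\gamma_{-j})$-partition of the same order that carries all solutions of the two-marginal problem. Theorem \ref{main} gives 2).

For 3), use (\ref{cross}) with $x_j$ as $x$ and the remaining variables as $y$, for each $j$. It shows that every $\Gamma_i$ is closed under the exchange of one coordinate, and hence is a product. It also shows that the convex hulls of the $j$th projections of different sets $\Gamma_i$ have disjoint interiors. As in Theorem \ref{affine-theorem}, those of these interiors that have positive measure form a partition carrying all solutions, $c$ is affine on its blocks, and all plans carried by it have the same cost. Its order is bounded by 2).
\end{proof}

\begin{thebibliography}{99}

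\bibitem{AS} O.~Angel, Y.~Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632.

\bibitem{BS} M.~Beiglb\"ock, W.~Schachermayer, Duality for Borel measurable cost functions, Trans. Amer. Math. Soc. 363 (2011), 4203--4224.

\bibitem{CE} G.~Carlier, I.~Ekeland, Matching for teams, Econom. Theory 42 (2010), 397--418.

\bibitem{CT} A.~Chernikov, H.~Towsner, Perfect stable regularity lemma and slice-wise stable hypergraphs, arXiv:2402.07870.

\bibitem{CMN} P.-A.~Chiappori, R.~J.~McCann, L.~P.~Nesheim, Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness, Econom. Theory 42 (2010), 317--354.

\bibitem{Cs} I.~Csisz\'ar, $I$-divergence geometry of probability distributions and minimization problems, Ann. Probab. 3 (1975), 146--158.

\bibitem{DSS} M.~Develin, F.~Santos, B.~Sturmfels, On the rank of a tropical matrix, in: Combinatorial and Computational Geometry, MSRI Publ. 52, Cambridge Univ. Press, 2005, 213--242; arXiv:math/0312114.

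\bibitem{K} H.~G.~Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984), 399--432.

\bibitem{KL} A.~V.~Kolesnikov, N.~Lysenko, Remarks on mass transportation minimizing expectation of a minimum of affine functions, arXiv preprint, December 2015.

\bibitem{MS} M.~Malliaris, S.~Shelah, Regularity lemmas for stable graphs, Trans. Amer. Math. Soc. 366 (2014), 1551--1585.

\bibitem{N} M.~Nutz, Introduction to Entropic Optimal Transport, lecture notes, Columbia University, 2022.

\bibitem{RT} L.~R\"uschendorf, W.~Thomsen, Note on the Schr\"odinger equation and $I$-projections, Statist. Probab. Lett. 17 (1993), 369--375.

\end{thebibliography}

\end{document}
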